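\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\s}{\bm{s}}
\newcommand{\bt}{\bm{t}}
\newcommand{\br}{\bm{r}}
\newcommand{\bv}{\bm{v}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\w}{\bm{w}}
\newcommand{\e}{\bm{e}}

\title{A Short Proof of Equilibrium Uniqueness for Competing Content Creators under a Weighted Curvature Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Content creators who share user traffic through a softmax rule play a constant-sum game. \citet{yao2024user} state that this game has a unique pure Nash equilibrium when the relevance function is sufficiently concave. We give a short proof of this theorem under the weighted curvature condition to which their argument reduces it, for two or more creators with compact convex strategy sets. The proof consists of one difference of squares and Brouwer's theorem. With the semidefinite form of the condition, an equilibrium exists and its relevance scores are unique. With the definite form, the equilibrium itself is unique. The unweighted condition printed in their theorem is not sufficient, as we show by an example. We also examine their user reweighting theorem, for orthonormal users, dot-product relevance, traffic rewards and nonnegative strategies in the unit ball. At temperature at least $1$, a step of size at most $1$ improves welfare unless the weights are already equal. At temperature at most $1/3$, small steps can reduce welfare along a branch of local equilibria, even with arbitrarily many creators.
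\end{abstract}

\section{Introduction}

A platform that wants to anticipate the effect of its recommendation policy needs to know where the competition among its creators will settle. \citet{yao2024user} study this question in their $C^3_{\mathrm{ext}}$ game. Their Theorem~1, made precise as Theorem~3 in their Appendix~C, asserts a unique pure Nash equilibrium (PNE) when every item can be recommended and creators are paid by traffic. Their proof assembles the $nd\times nd$ Hessian of the game, decomposes it, and bounds it through a chain of matrix comparisons. It then invokes a Hessian criterion for monotonicity and the theorem of \citet{rosen1965}.

In this study, we show that one scalar identity suffices. We join two strategy profiles by a segment and differentiate the creators' total marginal gain along it. The result is a curvature term minus a sum of squares. Concavity of the utilities and uniqueness can both be read off from this formula.

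The statement needs a correction first, because it is false as printed. The last step of the original proof removes user-dependent weights from an expectation, and this cannot be justified. We keep those weights in the hypothesis, and we make explicit the compactness and nondegeneracy that the conclusion requires. Our contributions are the following:

\begin{enumerate}
\item We give a short proof of the equilibrium theorem under the weighted condition that the original argument uses, relaxed from definite to semidefinite (Theorem~\ref{thm:pne}). If exponentiated relevance is concave for each user, we also prove uniqueness of the equilibrium scores without any derivative (Proposition~\ref{prop:mid}).
\item We show that the printed hypothesis fails even with compactness and a strict inequality (Proposition~\ref{prop:false}).
\item For the reweighting theorem of the same paper, with traffic rewards and nonnegative strategies in the unit ball, we give an exact proof at temperatures $\beta\ge1$ and a counterexample at temperatures $\beta\le1/3$ (Theorem~\ref{thm:opt}).
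\end{enumerate}

\section{Related Work}

Proving uniqueness through monotonicity of the players' own gradients goes back to \citet{rosen1965}. Besides \citet{yao2024user}, this approach is used for conflict networks by \citet{xu2022} and for competition in production volume by \citet{yao2024unveiling}. Our proof of Theorem~\ref{thm:pne} also follows it. What we add is an exact identity in place of the matrix estimates, with an equality case that covers the semidefinite hypothesis.

Another route uses convexity of each utility in the opponents' strategies, together with concavity of the total utility. It is due to \citet{goodman1980} and underlies the socially concave games of \citet{evendar2009}. \citet{ghosh2026} shows that such a game has only one equilibrium when best responses are unique. Closest to our setting, \citet{madmon2024} prove that proportional ranking with a concave activation function induces socially concave games, and deduce existence and, under strict convexity of the distance, uniqueness. This route imposes concavity for every user separately, whereas Theorem~\ref{thm:pne} constrains only a weighted average over users. Proposition~\ref{prop:mid} belongs to this second line of work: it applies the averaging idea of \citet{evendar2009} to two equilibria and inspects the equality case.

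For dot-product relevance on the sphere, \citet{hron2022} identify the normalized mean user as a symmetric critical point and as an approximate equilibrium at high temperature. They also observe specialization at low temperature. These two kinds of equilibria appear in the two parts of Theorem~\ref{thm:opt}.

\section{The Model and Its Equilibrium}

We consider the $C^3_{\mathrm{ext}}$ game with $K=n$ and traffic rewards, as in the original theorem. It has three components.

\begin{enumerate}
\item \textbf{Users and creators:} users $\x$ follow a distribution $\cX$ with finite support, and ``every user'' refers to this support. There are $n\ge2$ creators. Creator $i$ chooses $\s_i$ in a nonempty compact convex set $\cS_i\subset\RR^d$, and $\cS=\prod_i\cS_i$.
\item \textbf{Matching:} given a relevance function $\sigma$ and a temperature $0<\beta<\infty$, user $\x$ is matched with creator $i$ with probability
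\[
P_i(\s,\x)=\frac{e^{\sigma(\s_i,\x)/\beta}}{\sum_{k=1}^n e^{\sigma(\s_k,\x)/\beta}}.
\]
We call the numbers $\sigma(\s_i,\x)$ the \emph{scores} of the profile $\s$.
\item \textbf{Utilities:} creator $i$ receives $u_i(\s)=\EE_{\x\sim\cX}[P_i(\s,\x)]$. User $\x$ receives $\bar\pi(\x)=\sum_iP_i(\s,\x)\sigma(\s_i,\x)$, and the welfare is $W=\EE_{\x\sim\cX}[\bar\pi(\x)]$.
\end{enumerate}

A profile is a PNE if each $\s_i$ maximizes $u_i(\cdot,\s_{-i})$ on $\cS_i$. It is a local Nash equilibrium (LNE) if each $\s_i$ does so on a relative neighborhood in $\cS_i$.

\subsection{Existence and Uniqueness}

With derivatives of $\sigma$ taken in its first argument at $(\s_i,\x)$, define
\begin{equation}\label{eq:C}
C_i(\s)=\EE_{\x\sim\cX}\Big[P_i(1-P_i)\Big(\nabla^2\sigma+\frac{1-P_i}{\beta}\,\nabla\sigma\nabla\sigma^{\top}\Big)\Big].
\end{equation}
Call a segment of positive length in $\cS_i$ \emph{flat} if $\sigma(\cdot,\x)$ is constant on it for every user.

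\begin{theorem}\label{thm:pne}
Suppose that each $\sigma(\cdot,\x)$ is twice differentiable on a neighborhood of every $\cS_i$, and that $C_i(\s)\preceq0$ for all $i$ and all $\s\in\cS$. Then a PNE exists, and all PNEs have the same scores. The PNE is unique if no $\cS_i$ contains a flat segment. In particular, it is unique if $C_i(\s)\prec0$ for all $i$ and $\s$.
\end{theorem}

The proof is in Appendix~\ref{app:pne}. At $\beta=1$, the condition $C_i(\s)\prec0$ is exactly the penultimate display in Appendix~C of \citet{yao2024user}. Theorem~\ref{thm:pne} therefore contains everything that their argument establishes.

Two special cases are easy to check. First, $C_i\preceq0$ holds whenever
\begin{equation}\label{eq:point}
\nabla^2\sigma+\beta^{-1}\nabla\sigma\nabla\sigma^\top\preceq0\quad\text{on each $\cS_i$, for every user.}
\end{equation}
If, in addition, $\sigma(\cdot,\x)$ is strictly concave for one user, there is no flat segment. This gives a precise meaning to the informal hypothesis that $\sigma$ be sufficiently smooth and concave. Second, suppose that $\sigma$ is $C^2$ and $\EE[\nabla^2\sigma]\prec0$ on each $\cS_i$. As $\beta\to\infty$, the matrix $C_i$ tends uniformly to $\frac{n-1}{n^2}\EE[\nabla^2\sigma]$. The PNE is thus unique for all large $\beta$, even if some users have convex relevance.

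Condition \eqref{eq:point} expresses concavity of $e^{\sigma/\beta}$. In that case uniqueness needs no calculus at all.

\begin{proposition}\label{prop:mid}
If $e^{\sigma(\cdot,\x)/\beta}$ is concave on each $\cS_i$ for every user, then any two PNEs have the same scores.
\end{proposition}

\subsection{The Necessity of a Correction}

\citet{yao2024user} normalize $\beta=1$ and state their theorem for convex strategy sets under the unweighted condition
\begin{equation}\label{eq:printed}
\EE_{\x\sim\cX}\big[\nabla^2\sigma+\nabla\sigma\nabla\sigma^\top\big]\preceq0.
\end{equation}
Two of our amendments are routine. A constant $\sigma$ satisfies \eqref{eq:printed} and makes every profile a PNE, so some nondegeneracy is needed. The function $\sigma(s,\x)=\log(1+s)$ on $\cS_i=(0,1)$ satisfies \eqref{eq:printed} and admits no PNE, so closedness is needed. The next result shows that these two amendments do not rescue the statement.

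\begin{proposition}\label{prop:false}
Let $\beta=1$ and $\cS_i=[0,\frac12]$. There is a smooth, concave, $[0,1]$-valued relevance function for two users that satisfies \eqref{eq:printed} strictly and has the following property. For all large $n$, the game has either no PNE or two PNEs with different scores.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:props}.

\section{User Reweighting and Welfare}

Theorem~2 of \citet{yao2024user} concerns users distributed uniformly on an orthonormal basis $\e_1,\dots,\e_d$, with $\sigma(\s_i,\x)=\s_i^\top\x$. As in their proof, we take $K=n$ and the weighted traffic utilities
\[
u_i(\s)=\frac1d\sum_{j=1}^dw_jP_i(\s,\e_j),\qquad w_j>0.
\]
Their theorem asserts that, for large $n$ and small $\eta>0$, the update
\begin{equation}\label{eq:update}
w_j'=w_j\,e^{-\eta\bar\pi(\e_j)}
\end{equation}
improves the welfare at an LNE. It is supported by an approximate gradient calculation for small $\beta$, and it leaves the strategy sets unspecified. The model requires norms at most $1$ and nonnegative scores, so we take the largest admissible set, $B_+=\{\y\in\RR^d_{\ge0}:\|\y\|_2\le1\}$.

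\begin{theorem}\label{thm:opt}
In this setting, let $\cS_i=B_+$ for all $i$.
\begin{enumerate}
\item[(a)] Let $\beta\ge1$ and $n\ge2$. The only LNE is $\s_1=\dots=\s_n=\w/\|\w\|_2$, and it is a PNE. For $0<\eta\le1$, the update \eqref{eq:update} strictly increases the equilibrium welfare, unless all weights are equal, in which case the welfare is unchanged.
\item[(b)] Let $0<\beta\le1/3$ and $d=2$. For every sufficiently large $n$ divisible by $3$, there are weights $\w$ and a smooth branch of LNEs, defined near $\w$, along which \eqref{eq:update} strictly decreases the welfare for all sufficiently small $\eta>0$.
\end{enumerate}
\end{theorem}

Thus the guarantee holds at high temperature without any need for large $n$, but fails in the regime of the original approximation. The proof is in Appendix~\ref{app:opt}.

\section{Conclusion}

With its hypothesis corrected, the equilibrium theorem for $C^3_{\mathrm{ext}}$ follows from a single difference of squares. The accompanying welfare guarantee depends on the temperature. We leave open the range $1/3<\beta<1$ in Theorem~\ref{thm:opt}, and we make no claim about top-$K$ matching with $K<n$ or about rewards proportional to relevance.

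\appendix

\section{Proof of Theorem \ref{thm:pne}}\label{app:pne}

The only outside result we use is Brouwer's theorem: a continuous map from a nonempty compact convex subset of a Euclidean space to itself has a fixed point.

\begin{proof}
Let $F=(\nabla_{\s_i}u_i)_{i=1}^n$. Fix $\s,\bt\in\cS$, put $\bv=\bt-\s$, and let primes denote derivatives in $\tau\in[0,1]$. For each user write
\[
z_i=\sigma(\s_i+\tau\bv_i,\x)/\beta,\qquad p_i=P_i(\s+\tau\bv,\x),\qquad \mu=\sum_kp_kz_k'.
\]
Then $p_i'=p_i(z_i'-\mu)$, and the total marginal gain along the segment is
\[
g(\tau):=\langle F(\s+\tau\bv),\bv\rangle=\EE\sum_ip_i(1-p_i)z_i'.
\]
Differentiate, add $\mu\sum_ip_i'=0$, and recognize a difference of squares:
\begin{align}
g'&=\EE\sum_i\Big[p_i(1-p_i)z_i''+p_i(z_i'-\mu)\big((1-2p_i)z_i'+\mu\big)\Big]\notag\\
&=\EE\sum_i\Big[p_i(1-p_i)z_i''+p_i(1-p_i)^2(z_i')^2-p_i(p_iz_i'-\mu)^2\Big]\notag\\
&=\frac1\beta\sum_i\bv_i^\top C_i(\s+\tau\bv)\,\bv_i\;-\;\EE\sum_ip_i(p_iz_i'-\mu)^2\;\le\;0.\label{eq:key}
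\end{align}

\emph{Existence.} Let $\Pi$ be the Euclidean projection onto $\cS$. The continuous map $\s\mapsto\Pi(\s+F(\s))$ has a fixed point $\s$. There, $g(0)=\langle F(\s),\bt-\s\rangle\le0$ for every $\bt\in\cS$, so $g\le0$ by \eqref{eq:key}. If $\bt$ is a deviation by creator $i$ alone, then $g$ is the derivative of $u_i$ along the segment. Hence $u_i(\bt)\le u_i(\s)$, and $\s$ is a PNE.

\emph{Uniqueness.} If $\s$ and $\bt$ are PNEs, their first-order conditions give $g(0)\le0\le g(1)$. So $g$ is constant, and every square in \eqref{eq:key} vanishes: $p_iz_i'=\mu$ for all $i$, all $\tau$ and every user. Summing over $i$ gives $\mu=n\mu$. Thus $\mu=0$ and $z_i'=0$, so all scores are constant between $\s$ and $\bt$. If $\s_i\ne\bt_i$, the segment joining them is therefore flat. On it $z_i'=z_i''=0$, so $\bv_i^\top C_i\bv_i=0$, which is impossible when $C_i\prec0$.
\end{proof}

\section{Proofs of Propositions \ref{prop:mid} and \ref{prop:false}}\label{app:props}

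\begin{proof}[Proof of Proposition \ref{prop:mid}]
Let $\s,\bt$ be PNEs with midpoint $\br$. Write $P_i=A_i/(A_i+B_i)$, where $A_i=e^{\sigma(\s_i,\x)/\beta}$ and $B_i=\sum_{k\ne i}A_k$. The function $B_i$ is concave in the profile, and $P_i$ is decreasing and strictly convex in $B_i$. Therefore
\[
u_i(\br)\le\tfrac12\big[u_i(\br_i,\s_{-i})+u_i(\br_i,\bt_{-i})\big]\le\tfrac12\big[u_i(\s)+u_i(\bt)\big],
\]
and the first inequality is strict unless $B_i$ agrees at $\s$ and $\bt$ for every user. Both ends sum to $1$ over $i$, so equality holds for every $i$. Hence all the $B_i$ agree, and so do the $A_i=\frac1{n-1}\sum_kB_k-B_i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:false}]
Take two equally likely users and $\sigma(s,\x_j)=\lambda f_j(s)$, where
\[
f_1(s)=s,\qquad f_2(s)=1+\log(\cos s-\sin s).
\]
Put $a=e^{1/2}>1.64$ and $b=\cos\frac12-\sin\frac12>0.39>1/e$. Both $f_j$ map $[0,\frac12]$ into $[0,1]$. Since $a+b>2$, we can fix $\lambda\in(0,1)$ with $a^\lambda+b^\lambda>2$.

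We have $f_1''+(f_1')^2=1$ and $f_2''+(f_2')^2=-1$. So $f_2$ is strictly concave, and
\[
\EE[\sigma''+(\sigma')^2]=-\lambda(1-\lambda)\,\EE[(f_j')^2]<0.
\]
At a symmetric profile $(s,\dots,s)$, a creator's marginal utility is $\frac{n-1}{n^2}\EE[\sigma'(s)]$. This vanishes at $s=0$ and is negative for $s>0$, so only $s=0$ could give a symmetric PNE. There each creator earns $1/n$, while deviating to $\frac12$ earns
\[
\frac12\Big(\frac{a^\lambda}{a^\lambda+n-1}+\frac{b^\lambda}{b^\lambda+n-1}\Big)=\frac{a^\lambda+b^\lambda+o(1)}{2n}>\frac1n
\]
for large $n$. Thus any PNE has $s_i\ne s_k$ for some $i,k$. Exchanging these two strategies gives another PNE, with different scores for $\x_1$.
\end{proof}

\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}

Write $P_{ij}=P_i(\s,\e_j)$ and $\pi_j=\bar\pi(\e_j)$. The gradient of $u_i$ in $\s_i$ has positive entries $w_jP_{ij}(1-P_{ij})/(d\beta)$. A local best response maximizes the inner product with this gradient over $B_+$. It is therefore a positive unit vector satisfying
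\begin{equation}\label{eq:foc}
w_jP_{ij}(1-P_{ij})/s_{ij}=\lambda_i\quad\text{for all }j,
\end{equation}
for some $\lambda_i>0$.

\begin{proof}[Proof of (a)]
For $\beta\ge1$, the function $e^{y/\beta}/y$ is strictly decreasing on $(0,1]$. So if $s_{ij}>s_{kj}$ at an LNE, then $P_{ij}/s_{ij}<P_{kj}/s_{kj}$ and $1-P_{ij}<1-P_{kj}$, whence $\lambda_i<\lambda_k$. Of two distinct positive unit vectors, each exceeds the other in some coordinate. Hence all strategies coincide, and \eqref{eq:foc} forces $\s_i=\w/\|\w\|_2$.

Conversely, let all creators but $i$ play $\w/\|\w\|_2$. A best response exists by compactness and satisfies \eqref{eq:foc}. The left side of \eqref{eq:foc} is strictly decreasing in $s_{ij}$, because $e^{s_{ij}/\beta}/s_{ij}$ decreases and the softmax denominator increases. At $s_{ij}=w_j/\|\w\|_2$ it equals $\|\w\|_2(n-1)/n^2$ for every $j$. Any other unit vector would make $\lambda_i$ both smaller and larger than this value. So the symmetric profile is a PNE.

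At this profile $\pi_j=w_j/\|\w\|_2$. With updated weights $v_j=w_je^{-\eta\pi_j}$, the equilibrium welfare is $W(\eta)=\sum_jv_j/(d\|\bv\|_2)$, and
\[
\frac{d}{d\eta}\log W=\frac{\sum_j\pi_jv_j^2}{\sum_jv_j^2}-\frac{\sum_j\pi_jv_j}{\sum_jv_j}
=\frac{\sum_{j<l}v_jv_l(v_j-v_l)(\pi_j-\pi_l)}{\big(\sum_jv_j\big)\big(\sum_jv_j^2\big)}.
\]
For $0\le\eta\le1$, the map $y\mapsto ye^{-\eta y}$ is strictly increasing on $[0,1]$, so the $v_j$ are ordered as the $\pi_j$ are. The derivative is therefore positive, unless all weights are equal, when it is zero.
\end{proof}

\begin{proof}[Proof of (b)]
\emph{Parameters.} For $0<q\le1/10$, put $\theta_0=\arctan q$, $c=\cos\theta_0$, $b=\sin\theta_0$ and $L=\log(1/q)$. The ratio $(c-b)/L$ tends to $0$ with $q$ and exceeds $1/3$ at $q=1/10$. Choose $q$ so that it equals $\beta$, and let
\[
h(\theta)=\log\tan\theta+(\cos\theta-\sin\theta)/\beta.
\]
Then $h$ vanishes at $\theta_0$ and at $\frac\pi2-\theta_0$. At both points its derivative is $\kappa=q+\frac1q-L\frac{1+q}{1-q}$, which is positive because $L\le1/(eq)$ and $\frac{1+q}{1-q}<e$.

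\emph{The branch.} Rescaling $\w$ does not change the equilibria, so let $\w=(1,e^\rho)$. Place $k$ creators at angle $\theta_1$ on the unit circle and $2k$ creators at angle $\theta_2$. Put $\varepsilon=1/k$ and
\[
M_1=e^{\cos\theta_1/\beta}+2e^{\cos\theta_2/\beta},\qquad M_2=e^{\sin\theta_1/\beta}+2e^{\sin\theta_2/\beta}.
\]
A creator in group $a$ has $P_{a1}=\varepsilon e^{\cos\theta_a/\beta}/M_1$ and $P_{a2}=\varepsilon e^{\sin\theta_a/\beta}/M_2$. Condition \eqref{eq:foc} becomes
\[
h(\theta_a)+\log\frac{M_2}{M_1}+\log\frac{1-P_{a1}}{1-P_{a2}}=\rho,\qquad a=1,2.
\]
At $\varepsilon=0$, a solution is $(\theta_1,\theta_2)=(\theta_0,\frac\pi2-\theta_0)$ with $\rho=\rho_0:=\log(M_2/M_1)$. The Jacobian in the angles is $\kappa I+\bm1\bm\gamma^\top$, where $\bm\gamma=\nabla\log(M_2/M_1)$ has positive entries, so it is invertible. The implicit function theorem gives a smooth solution for $(\varepsilon,\rho)$ near $(0,\rho_0)$. At that point,
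\begin{equation}\label{eq:rot}
\partial_\rho\theta_1=\partial_\rho\theta_2=(\kappa+\gamma_1+\gamma_2)^{-1}>0.
\end{equation}

For $\varepsilon=1/k$ small, these solutions are LNEs. Indeed, let one creator of group $a$ move along the circle to angle $\vartheta$, with matching probabilities $Q_1,Q_2$ for the two users. The derivative of her utility has the sign of
\[
\log\frac{w_2Q_2(1-Q_2)\cos\vartheta}{w_1Q_1(1-Q_1)\sin\vartheta}.
\]
This expression vanishes at $\theta_a$, and near $\theta_a$ its derivative is
\[
\frac{(1-2Q_2)\cos\vartheta+(1-2Q_1)\sin\vartheta}{\beta}-\frac1{\sin\vartheta\cos\vartheta}\le-h'(\vartheta)<0.
\]
So $\theta_a$ is a local maximum on the circle. Moving radially inward only lowers her utility.

\emph{Welfare.} The utilities $\pi_1,\pi_2$ are smooth functions of $(\theta_1,\theta_2)$ alone. At $(\theta_0,\frac\pi2-\theta_0)$, each user receives score $c$ or $b$. The lower score has probability $p=2q/(1+2q)$ for the first user and $r=q/(2+q)<p$ for the second. Hence $\pi_2-\pi_1=(p-r)(c-b)>0$. Increasing both angles at unit speed gives
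\begin{align*}
\dot\pi_1&=-b-p(c-b)+p(1-p)(c-b)L,\\
\dot\pi_2&=b+r(c-b)-r(1-r)(c-b)L.
\end{align*}
Since $p\le1/6$, $r\le1/21$ and $L>2$,
\[
2\dot W=(c-b)(p-r)\big[(1-p-r)L-1\big]>0.
\]
By \eqref{eq:rot} and continuity, both $\pi_2>\pi_1$ and $\partial_\rho W>0$ hold at $(1/k,\rho_0)$ for all large $k$. The update \eqref{eq:update} replaces $\rho_0$ by $\rho_0-\eta(\pi_2-\pi_1)$, so it strictly decreases $W$ for all small $\eta>0$.
\end{proof}

\end{document}
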